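\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Limits of Polynomial-Time Spike Recovery in the Spiked Mixture Model in High-dimensional Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spiked mixture model (SMM), an eigenvalue of the sample covariance leaves the bulk at a known threshold. We ask what arbitrary polynomial-time algorithms can achieve when the spikes have a uniformly random orientation and the dimension $d$ and sample size $n$ satisfy $d/n\to\gamma$.

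Our first result needs no hardness assumption. For fixed model parameters, every polynomial-time estimate of a bounded-dimensional subspace can be enlarged, in polynomial time, so that its overlap with the spikes is close to a fixed point of state evolution with probability close to one. In particular, below the eigenvalue threshold, any constant overlap can be amplified to a level that depends only on the model. The proof runs state evolution backwards through a black-box algorithm.

Our second result concerns an SMM with $d^a$ rare subpopulations. They share a component of fixed strength $\lambda$ and have orthogonal private components of strength $d^b$, where $1/2<a<1$ and $a/2<b<1/2$. A fraction $1/\log d$ of the observations has no private component. Assuming the planted clique conjecture, the best squared overlap with the shared component attainable in polynomial time is exactly that of principal component analysis, $\max(\lambda^2-\gamma,0)/(\lambda(\lambda+\gamma))$. Exhaustive search attains $\lambda/(\lambda+\gamma)$. Under that conjecture, the eigenvalue threshold of these mixtures is therefore the exact computational threshold, although it is not a statistical barrier.
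\end{abstract}

\section{Introduction}

Imaging mass spectrometry and hyperspectral imaging produce many high-dimensional observations, each dominated by one of several underlying signals. The spiked mixture model (SMM) \cite{smm} describes such data: an observation is a randomly scaled copy of one of $K$ spikes, plus Gaussian noise. Delacour and Van de Plas \cite{source} showed that its sample covariance has a Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{bbp}. When $d/n\to\gamma$, an eigenvalue leaves the bulk exactly when $\lambda_1(L)>\sqrt\gamma$, where the matrix $L$ combines the strengths, probabilities and correlations of the spikes. They propose this criterion as a guide to experimental design. For that use, one needs to know whether it limits only principal component analysis (PCA), or every method that can be run.

Statistical physics predicts the accuracy of efficient methods through a finite-dimensional map called \emph{state evolution} \cite{lkz}. Approximate message passing (AMP) converges to one of its fixed points. The Bayes-optimal estimator corresponds to a possibly higher one. The map is derived from the structure of these two procedures, and it is not evident that it should constrain any other algorithm.

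We prove that it constrains all polynomial-time algorithms. For an SMM with fixed parameters, every efficient estimator can be improved efficiently until its overlap is close to a fixed point (Theorem~\ref{thm:fixed}). An algorithm that beats an isolated fixed point by any constant can thus be turned into one that reaches a higher fixed point. The same holds for rectangular low-rank models whose two factors have independent rows drawn from fixed finite Gaussian mixtures (Proposition~\ref{prop:product}). These include sparse PCA at constant sparsity and Gaussian mixture clustering.

The method also turns a coarse hardness assumption into an exact formula. We study mixtures with polynomially many rare and intense subpopulations that share a common component, together with a small background population. In the parameter range of Theorem~\ref{thm:pc}, exhaustive search estimates the common component at every signal strength. Under the planted clique conjecture, polynomial-time algorithms can do so only above the BBP threshold, and never more accurately than PCA.

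Section~\ref{sec:model} introduces the model and states both theorems. Section~\ref{sec:proof} proves them, with supporting arguments in appendices~\ref{app:query}--\ref{app:attain}.

\subsection{Related Works}

State evolution for low-rank models is developed in \cite{lkz,mv}, and the Bayes-optimal error of the rectangular rank-one model is computed in \cite{miolane}. AMP is known to be optimal within restricted classes, namely first-order methods \cite{cmw} and, for symmetric rank-one models, polynomials of constant degree \cite{mw}. Sharp thresholds are known for low-degree polynomials \cite{sw}, and they extend to general algorithms under forms of the low-degree conjecture \cite{dhss,li}. See \cite{wein} for a survey. Theorem~\ref{thm:fixed} does not identify which fixed point is attainable, but it needs neither a restricted class nor a conjecture.

Reductions from planted clique to spiked models \cite{br,mawu,bbh,bb,bh} locate thresholds up to logarithmic or subpolynomial factors. For planted clique itself, amplification arguments determine the best distinguishing advantage \cite{hs,nr}. We know of no earlier derivation from planted clique of the exact optimal estimation accuracy in a spiked model with a statistical-computational gap. Our reduction uses the Gaussianization and cloning steps of \cite{mawu,bbh}.

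Three further ingredients have precedents. Improving a black-box estimate by a \emph{forward} leave-one-out step is a familiar use of the cavity method \cite{mns}. Finding the relevant directions of a function on Gaussian space by queries is studied in \cite{dmn,dkktz}, and Lemma~\ref{lem:query} is a simple result of that type. Our stopping rule is an energy increment argument, as in \cite{ttv}. The new step is the \emph{backward} one. From an accurate estimator of one factor, it extracts an estimate of the other factor that is accurate enough to account for that performance.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ is the operator norm.
\item $P_\cE$ is the orthogonal projection on a subspace $\cE$, and $P_\cE^\perp=I-P_\cE$.
\item For symmetric matrices, $\preceq$ is the semidefinite order, $X_+$ is the positive part of $X$, and $[X]_+=\Tr X_+$. The function $[\cdot]_+$ is subadditive.
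\item Limits are taken as $d\to\infty$, with $n=n(d)$ efficiently computable and $d/n\to\gamma\in(0,\infty)$.
\item Algorithms may be randomized and know the model parameters. As is customary for Gaussian reductions, we treat arithmetic, elementary functions, matrix decompositions and Gaussian sampling as exact.
\end{itemize}

\section{The spiked mixture model and its computational limits}
\label{sec:model}

The SMM consists of $n$ independent observations of the form
\begin{equation}
y=\alpha\sqrt{\beta_z}\,v_z+g,\qquad \alpha\sim\N(0,1),\quad g\sim\N(0,I_d),\quad \PP(z=k)=\pi_k>0\quad(k\le K),
\label{eq:smm}
\end{equation}
where $\alpha,g,z$ are independent, $\beta_k\ge0$ and $\|v_k\|=1$. We write the spikes as $\sqrt{\beta_k}\,v_k=Vc_k$. Here $c_1,\dots,c_K$ are fixed vectors spanning $\R^r$, and $V$ is a uniformly random $d\times r$ matrix with orthonormal columns. Any fixed strengths and correlations can be represented in this way. Then
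\[
y=Vu+g,\qquad u=\alpha c_z .
\]
The matrix $\Sigma=\E uu^\T$ has the same nonzero eigenvalues as the matrix $L_{kl}=\sqrt{\pi_k\pi_l}\,\langle c_k,c_l\rangle$ of \cite{source}.

An \emph{estimator} is an algorithm that, on every input, runs in polynomial time and returns a subspace $\cE\subseteq\R^d$ whose dimension is bounded independently of $d$. The span of $K$ estimated spikes is an example. Its \emph{overlap} is the $r\times r$ matrix
\[
M(\cE)=V^\T P_\cE V .
\]
For $r=1$ and a line $\cE$, this is the squared cosine between the estimate and the spike.

For a law $\mu$ on $\R^r$ and $M\succeq0$, let
\begin{equation}
\Psi_\mu(M)=\E\,\bar u\bar u^\T,\qquad \bar u=\E[u\mid M^{1/2}u+g],\qquad u\sim\mu,\quad g\sim\N(0,I_r).
\label{eq:psi}
\end{equation}
Let $\Psi$ be this function for the law of $\alpha c_z$. The state evolution map of the SMM and its set of fixed points are
\begin{equation}
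\Gamma(M)=\Psi(M)\big(\gamma I+\Psi(M)\big)^{-1},\qquad \Fix=\{M\succeq0:\Gamma(M)=M\}.
\label{eq:gamma}
\end{equation}
The map $\Gamma$ is continuous and order preserving, and $\Gamma(M)\preceq I$. Hence $\Fix$ is compact and has a largest element $M_+=\lim_t\Gamma^t(I)$.

\begin{theorem}[SMM fixed-point theorem]
\label{thm:fixed}
Fix the parameters of the SMM. For every estimator $B$ and every $\epsilon>0$, there is an estimator $A$ that runs $B$ and returns a subspace $\cE$ containing the output of $B$, such that
\[
\limsup_{d\to\infty}\PP\big\{\dist(M(\cE),\Fix)>\epsilon\big\}\le\epsilon .
\]
\end{theorem}

The estimator $A$ uses $B$ as a black box. Its output dimension and the exponent of its running time depend on $\epsilon$ and are very large, so it is a reduction and not a practical method.

\begin{corollary}[Amplification]
\label{cor:amp}
Let $c,p,\epsilon>0$. All probability bounds below are meant for all large $d$.
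\begin{enumerate}
\item[(i)] Let $\lambda_1(L)<\sqrt\gamma$. Then $m_0=\inf\{\|M\|_\op:M\in\Fix,\ M\ne0\}$ is positive. Suppose that some estimator has $\|M\|_\op\ge c$ with probability at least $p$. Then $m_0$ is finite, and some estimator has $\|M\|_\op\ge m_0-\epsilon$ with probability at least $p-\epsilon$.
\item[(ii)] Let $r=1$. Let $m_1<m_2$ be consecutive fixed points, and suppose that $\Gamma(m)\ge m$ on $[m_2,m_3]$. Suppose that some estimator has overlap at least $m_1+c$ with probability at least $p$. Then some estimator using $\lceil(1+\epsilon)n\rceil$ observations has overlap at least $m_3$ with probability at least $p-\epsilon$.
\end{enumerate}
\end{corollary}

In the usual picture of a hard phase \cite{lkz}, $m_1$ is the overlap of AMP, $m_2$ is an unstable fixed point, and $m_3$ is the Bayes-optimal overlap. Part (ii) then leaves two possibilities. Either AMP cannot be beaten by a constant, or the entire gap closes with slightly more data.

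Nonzero fixed points do occur below the eigenvalue threshold. Take $r=1$, $c_1=\sqrt{\lambda/\pi_1}$ and $c_2=0$, so that $\lambda_1(L)=\lambda$. For fixed $m>0$, thresholding the observation in \eqref{eq:psi} at $\pi_1^{-1/4}$ has vanishing mean squared error as $\pi_1\to0$. Hence $\Gamma(m)\to\lambda/(\lambda+\gamma)$, whatever the value of $\lambda$.

We next let the number of subpopulations grow. Fix exponents $a,b$ and set
\[
J=\lceil d^a\rceil,\qquad \beta_*=d^b,\qquad \rho_0=1/\log d,\qquad \rho_1=\dots=\rho_J=(1-\rho_0)/J .
\]
Let the columns of $V$ and the \emph{markers} $w_1,\dots,w_J$ form a uniformly random orthonormal family in $\R^d$, and put $w_0=0$. The \emph{refined SMM} has observations
\begin{equation}
y=\alpha\big(Vc_z+\sqrt{\beta_*}\,w_\ell\big)+g,\qquad \PP(\ell=j)=\rho_j ,
\label{eq:refined}
\end{equation}
with $\ell$ independent of $(\alpha,z,g)$. This is an SMM with $K(J+1)$ spikes. Overlaps are still measured against $V$.

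\begin{conjecture}[Planted clique]
\label{conj:pc}
Fix $\tau\in(0,1/2)$, and plant a uniformly random clique of size $\lfloor N^{1/2-\tau}\rfloor$ in the random graph $G(N,1/2)$. Every polynomial-time algorithm, for all large $N$, finds a clique of size $\lceil3\log_2N\rceil$ with probability at most $1/2$.
\end{conjecture}

This follows from the usual detection form of the conjecture, because $G(N,1/2)$ has no clique of that size with high probability.

\begin{theorem}[SMM computational phase transition]
\label{thm:pc}
Consider the refined SMM with $1/2<a<1$ and $a/2<b<1/2$.
\begin{enumerate}
\item[(i)] Assume Conjecture~\ref{conj:pc}. For every estimator and every $\epsilon>0$,
\[
\PP\{M(\cE)\preceq M_++\epsilon I\}\to1,
\]
where $M_+$ is the largest fixed point of \eqref{eq:gamma}, computed without the markers. For $K=1$ and $\beta_1=\lambda>0$,
\begin{equation}
M_+=m_{\mathrm{PCA}}:=\frac{\max(\lambda^2-\gamma,0)}{\lambda(\lambda+\gamma)} .
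\label{eq:pca}
\end{equation}
\item[(ii)] For $K=1$, the leading eigenvector of the sample covariance has overlap at least $m_{\mathrm{PCA}}-o_P(1)$.
\item[(iii)] For $K=1$ and every $\lambda>0$, an exhaustive search returns a vector whose overlap tends in probability to $\lambda/(\lambda+\gamma)$.
\end{enumerate}
\end{theorem}

For $K=1$, write $v$ for the single column of $V$. The population covariance of \eqref{eq:refined} is $I+\lambda vv^\T+o(1)$ in operator norm, since $\beta_*/J\to0$. Thus $\lambda_1(L)\to\lambda$, and the task is to estimate the first principal component. Under the conjecture, this is possible in polynomial time with non-vanishing overlap if and only if $\lambda>\sqrt\gamma$.

As an illustration, take $\gamma=1/2$ and $\lambda=1/2,\,1,\,2$. The best polynomial-time overlaps are $0,\ 1/3,\ 7/10$, whereas exhaustive search reaches $1/2,\ 2/3,\ 4/5$. The gap comes from the mixture structure. A marker is scaled by the same $\alpha$ as the shared component, so clustering the observations reveals their amplitudes. The theorem says that no efficient method extracts any constant benefit from this, whether or not it attempts to cluster.

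\section{State evolution for black-box estimators \& proof of the theorems}
\label{sec:proof}

Section~\ref{sec:prelude} passes to a model that is symmetric in rows and columns and lists the facts on which the proof rests. Sections~\ref{sec:hints} to \ref{sec:iterate} establish them.

\subsection{Prelude (reduction to a product model)}
\label{sec:prelude}

We use two standard bounds for $P=\N(x,I)$ and $P'=\N(x',I)$. For every event $\mathcal A$,
\begin{equation}
P(\mathcal A)^2\le e^{\|x-x'\|^2}P'(\mathcal A),\qquad |P(\mathcal A)-P'(\mathcal A)|\le\|x-x'\| .
\label{eq:shift}
\end{equation}
They follow from the Cauchy--Schwarz and Pinsker inequalities.

For the SMM \eqref{eq:smm}, put $d_1=d$. For the refined SMM, put $d_2=\lceil d/\log d\rceil$ and $d_1=d-d_2$. Draw $V$ uniformly in the first summand of $\R^{d_1}\oplus\R^{d_2}$, and draw the markers uniformly in the second. A uniformly random rotation of these data has law \eqref{eq:refined}. An estimator for \eqref{eq:refined} therefore gives one for this block model. Projecting its output on $\R^{d_1}$ does not decrease its overlap.

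Next, let $\Xi$ be a standard Gaussian $d_1\times r$ matrix. We may take $V$ to be its polar factor, and then $\|V-\Xi/\sqrt{d_1}\|=O_P(d^{-1/2})$. Replacing $V$ by $\Xi/\sqrt{d_1}$ changes every overlap by $o_P(1)$. It changes the conditional mean of the data matrix by $O_P(1)$ in Frobenius norm. Apply \eqref{eq:shift} conditionally on the hidden variables. For each $\epsilon>0$, this gives an $\epsilon'>0$ such that events with limiting upper probability at most $\epsilon'$ after the replacement have limiting upper probability at most $\epsilon$ before it.

It therefore suffices to study the \emph{product model}
\begin{equation}
Y=UV^\T+Z\in\R^{n\times d_1},\qquad V=\Xi/\sqrt{d_1}.
\label{eq:product}
\end{equation}
The rows $u_i\sim\mu$ of $U$, the rows $\xi_j\sim\nu$ of $\Xi$, and the standard Gaussian rows $g_i$ of $Z$ are independent. For the SMM, $\mu$ is the law of $\alpha c_z$ and $\nu=\N(0,I_r)$. In the refined case we also observe a \emph{second block} $Y'\in\R^{n\times d_2}$, whose rows are $\alpha_i\sqrt{\beta_*}\,w_{\ell_i}$ plus independent standard Gaussian noise.

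\begin{proposition}
\label{prop:product}
The conclusion of Theorem~\ref{thm:fixed} holds in the product model, with $\Gamma(M)=\Psi_\nu(\Psi_\mu(M)/\gamma)$, in each of the following cases.
\begin{enumerate}
\item[(a)] There is no second block, and $\mu,\nu$ are fixed finite mixtures of Gaussian laws on $\R^r$, possibly degenerate.
\item[(b)] The model comes from the refined SMM with $1/2<a<1$ and $0<b<1/2$, and Conjecture~\ref{conj:pc} holds.
\end{enumerate}
\end{proposition}

For $\nu=\N(0,I_r)$ we have $\Psi_\nu(X)=X(I+X)^{-1}$, so this $\Gamma$ agrees with \eqref{eq:gamma}.

We record the properties of $\Psi_\mu$ that we need, writing $\Sigma=\E uu^\T$. For a deterministic matrix $H$ and an observation $y=Hu+g$, the posterior mean of $u$ is $\eta(H^\T y,H^\T H)$, where
\[
\eta(h,M)=\frac{\int u\,e^{\langle h,u\rangle-u^\T Mu/2}\,\mu(du)}{\int e^{\langle h,u\rangle-u^\T Mu/2}\,\mu(du)} .
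\]
This function is continuous and has a closed form. The posterior mean has second moment $\Psi_\mu(H^\T H)\preceq\Sigma$ and mean squared error $\Tr(\Sigma-\Psi_\mu(H^\T H))$. By Jensen's inequality, its moments are bounded by those of $u$. It follows that $\Psi_\mu$ is continuous. It is order preserving because an observation with smaller $H^\T H$ can be simulated from one with larger $H^\T H$.

From now on, an estimator returns two subspaces $\cE\subseteq\R^{d_1}$ and $\cF\subseteq\R^n$ of bounded dimension. An unspecified subspace is $\{0\}$. Their overlaps are
\[
M(\cE)=V^\T P_\cE V,\qquad Q(\cF)=U^\T P_\cF U/n .
\]
Overlaps increase with the subspace. They are dominated by $V^\T V$ and $U^\T U/n$, which converge to constants in every $L^p$. The proof rests on the following facts:
\begin{enumerate}
\item Additional observations of bounded total strength can be simulated.
\item The Gaussian average of an efficiently computable function depends on a bounded mean only through a small subspace, up to a small error. This subspace can be found efficiently.
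\item Under Conjecture~\ref{conj:pc}, no efficient test can tell whether a given observation has a marker.
\item An estimator that resists certain explicit improvements satisfies $Q\succeq\Psi_\mu(M)$, up to a small error.
\item Such an estimator also satisfies $\E\Tr Q\le\E\Tr\Psi_\mu(M)$, up to a small error.
\item An estimator of this kind is reached after a bounded number of improvements.
\end{enumerate}
Facts 1--3 are the lemmas of section~\ref{sec:hints}. Facts 4, 5 and 6 are proven in sections~\ref{sec:forward}, \ref{sec:backward} and \ref{sec:iterate}.

\subsection{Hints, queries and markers}
\label{sec:hints}

A \emph{hint} is an array $\Theta+G$. Its mean $\Theta$ is a function of the hidden variables and of independent auxiliary variables, with $\|\Theta\|=O_P(1)$. The array $G$ is standard Gaussian and independent of everything else. Finitely many hints together form one hint. We use a fresh row of $Y$, a fresh column of $Y$, and, for a constant $R$,
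\[
S_V=\sqrt R\,V+G,\qquad S_U=\sqrt{R/n}\,U+G' .
\]

\begin{lemma}[Removing hints]
\label{lem:hint}
Let an estimator that receives a hint return $(\tilde\cE,\tilde\cF)$. For every $\epsilon>0$, there is an estimator without hints whose output $(\cE',\cF')$ satisfies
\[
\E[M(\tilde\cE)-M(\cE')]_++\E[Q(\tilde\cF)-Q(\cF')]_+\le\epsilon+o(1).
\]
\end{lemma}

\begin{proof}
Run the hinted estimator $T$ times with independent coins, and with independent pure noise in place of the hint. Return the sums of the resulting subspaces.

Fix $\delta>0$. With probability at least $1-\delta-o(1)$, the norms of $\Theta$, $V^\T V$ and $U^\T U/n$ are at most a constant $C$. Condition on the data and on the hidden and auxiliary variables, and suppose that these bounds hold. Partition the bounded set of possible overlap pairs into a fixed number $\Lambda$ of cells of diameter at most $\delta$. Call a cell heavy if the hinted run falls in it with conditional probability at least $\delta/\Lambda$.

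The hinted run falls in a heavy cell with probability at least $1-\delta$. By \eqref{eq:shift}, each unhinted run falls in a given heavy cell with probability at least $(\delta/\Lambda)^2e^{-C^2}$. For a large constant $T$, all heavy cells are therefore visited with probability at least $1-\delta$. The overlap of the sum dominates the overlap of every run. Uniform integrability gives the claim when $\delta$ is small.
\end{proof}

\begin{lemma}[Relevant subspace]
\label{lem:query}
Fix $\epsilon,C,R_0>0$ and an integer $s$. Let $f:\R^D\to\R^s$ be measurable with $\|f\|\le C$. With polynomial time and polynomially many evaluations of $f$, one can compute a subspace $\cE$ whose dimension is bounded in terms of $\epsilon,C,R_0,s$ only, such that with probability $1-O(1/D)$,
\[
\big\|\E_gf(x+g)-\E_gf(P_\cE x+g)\big\|\le\epsilon\qquad\text{for all }\|x\|\le R_0,
\]
where $g\sim\N(0,I_D)$.
\end{lemma}

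\begin{lemma}[Markers are hidden]
\label{lem:pc}
In case (b) of Proposition~\ref{prop:product}, let $f$ be a randomized polynomial-time function of $(\alpha_1,\dots,\alpha_n,Y')$ with values in $[0,1]$. Then $\E[f\mid\ell_1=0]-\E f\to0$.
\end{lemma}

These two lemmas are proven in appendices~\ref{app:query} and \ref{app:pc}. Lemma~\ref{lem:pc} is the only place where Conjecture~\ref{conj:pc} is used.

Now fix $\epsilon\in(0,1)$ and an estimator $A$ with output $(\cE,\cF)$ and overlaps $(M,Q)$. Sections~\ref{sec:forward} and \ref{sec:backward} build three hinted estimators from $A$ and $\epsilon$. Exchanging rows and columns gives three more. Let $A^+$ run $A$ and the six estimators obtained from these by Lemma~\ref{lem:hint}, and let it return the sums of their outputs. If its overlaps are $(M^+,Q^+)$, its gain is
\[
\Delta=\E\Tr(M^+-M)+\E\Tr(Q^+-Q)\ge0 .
\]
By subadditivity, the output $(\tilde\cE,\tilde\cF)$ of each of the six hinted estimators satisfies
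\begin{equation}
\E[M(\tilde\cE)-M]_++\E[Q(\tilde\cF)-Q]_+\le\Delta+\epsilon+o(1).
\label{eq:dom}
\end{equation}

We write $\omega$ for any bound of the form $w(\epsilon+\Delta)+o(1)$, where $w$ is nondecreasing and $w(t)\to0$ as $t\to0$. The function $w$ depends only on the model and \emph{not on $A$}. The term $o(1)$ may depend on $A$ and $\epsilon$.

Let $\clip$ be the projection of $\R^r$ on a centered ball. We choose its radius so that $\E\|x-\clip x\|^2\le\epsilon^2$ whenever $\E\|x\|^4\le\E\|u\|^4$.

\subsection{The forward inequality}
\label{sec:forward}

\noindent\textbf{Step 1: Resampling a row barely changes the overlaps.}
Take as a hint a fresh row $y^*=Vu^*+g^*$. For each $i$, run $A$ with row $i$ of $Y$ replaced by $y^*$, and with row $i$ of $Y'$, if present, replaced by pure noise. Call the output $(\cE_i,\cF_i)$. Let $M_i,Q_i$ be its overlaps, computed with $u^*$ in place of $u_i$. The collection $(V,\cE_i,M_i,Q_i)$ is independent of $(u_i,g_i)$.

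The first hinted estimator returns $(\cE_I,\cF_I)$ for a uniform index $I$. Replacing $u_I$ by $u^*$ changes an overlap by $o(1)$ in $L^1$, so \eqref{eq:dom} gives
\[
\E[M_I-M]_++\E[Q_I-Q]_+\le\omega .
\]
In case (a), the resampled instance has the original law. In case (b), its density with respect to the original law is $\#\{i:\ell_i=0\}/(n\rho_0)$, which tends to $1$ in $L^2$. In both cases, $\E\Tr(M_I-M)$ and $\E\Tr(Q_I-Q)$ tend to zero. The negative parts are therefore small too, and
\begin{equation}
\frac1n\sum_{i}\E\big(\|M_i-M\|+\|Q_i-Q\|\big)\le\omega .
\label{eq:stable}
\end{equation}

\noindent\textbf{Step 2: Estimating each row from the others.}
Let $y_i$ be row $i$ of $Y$, and put $H_i=P_{\cE_i}V$. Given $V$ and $\cE_i$, the vector $\bar u_i=\eta(H_i^\T y_i,M_i)$ is the posterior mean of $u_i$ based on $P_{\cE_i}y_i$.

An independent hint $S_V$ gives the approximation $\hat H_i=P_{\cE_i}S_V/\sqrt R$. Its error is independent of $(u_i,g_i)$ and has expected squared norm $r\E\dim(\cE_i)/R$. Put
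\[
\hat u_i=\clip\eta(\hat H_i^\T y_i,\hat H_i^\T\hat H_i).
\]
The function $\clip\eta$ is bounded and continuous, and its arguments are tight. For a large enough constant $R$, we therefore have, uniformly in $i$,
\begin{equation}
\E\|\hat u_i-\bar u_i\|^2\le4\epsilon^2 .
\label{eq:approx}
\end{equation}

The second hinted estimator returns the column span $\tilde\cF$ of the matrix $\hat U$ with rows $\hat u_i$. Expanding $(P_{\tilde\cF}U-\hat U)^\T(P_{\tilde\cF}U-\hat U)\succeq0$ gives
\begin{equation}
Q(\tilde\cF)\succeq\frac1n\sum_i\big(u_i\hat u_i^\T+\hat u_iu_i^\T-\hat u_i\hat u_i^\T\big).
\label{eq:gain}
\end{equation}
Let $D_i$ be the $i$th summand with $\bar u_i$ in place of $\hat u_i$. Its second moment is bounded by a constant of the model, and $\E[D_i\mid V,\cE_i,M_i,Q_i]=\Psi_\mu(M_i)$.

\noindent\textbf{Step 3: Testing against the deficit.}
Put $h=(\Psi_\mu(M)-Q)_+$ and $h_i=(\Psi_\mu(M_i)-Q_i)_+$. These matrices are positive semidefinite, with operator norm at most $\|\Sigma\|_\op$. By \eqref{eq:stable} and continuity, $n^{-1}\sum_i\E\|h-h_i\|^2\le\omega$. Using \eqref{eq:dom}, \eqref{eq:gain}, \eqref{eq:approx} and the Cauchy--Schwarz inequality, we obtain
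\begin{align*}
\E\langle h,Q\rangle
&\ge\E\langle h,Q(\tilde\cF)\rangle-\omega
\ge\frac1n\sum_i\E\langle h_i,D_i\rangle-\omega\\
&=\frac1n\sum_i\E\langle h_i,\Psi_\mu(M_i)\rangle-\omega
\ge\E\langle h,\Psi_\mu(M)\rangle-\omega .
\end{align*}
The last step uses \eqref{eq:stable} again. Since $\langle h,\Psi_\mu(M)-Q\rangle=\|h\|^2$, we conclude that
\begin{equation}
\E[\Psi_\mu(M)-Q]_+\le\omega .
\label{eq:forward}
\end{equation}

\subsection{The backward inequality}
\label{sec:backward}

The variable $u_i$ enters $Y$ only through the mean $Vu_i$ of one row. An algorithm that estimates $u_i$ well must therefore be sensitive to shifts of that row along the columns of $V$. We find these directions by querying the algorithm.

\noindent\textbf{Step 1: From a subspace to estimates of single rows.}
Take an independent hint $S_U$, and let $\tilde u_i$ be the clipped $i$th row of $\sqrt{n/R}\,P_\cF S_U$. Before clipping, this matrix equals $P_\cF U+\sqrt{n/R}\,P_\cF G'$. Define the bounded loss $\phi_i=\|\clip u_i-\tilde u_i\|^2$. Since $\clip$ is a contraction, a large constant $R$ gives
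\begin{equation}
\frac1n\sum_i\E\phi_i\le\Tr\Sigma-\E\Tr Q+\frac{r\E\dim\cF}{R}\le\Tr\Sigma-\E\Tr Q+\epsilon .
\label{eq:lossupper}
\end{equation}

\noindent\textbf{Step 2: Removing the other sources of information on $u_i$.}
In case (b), the variables $U,V,Y,S_U$ can be sampled in polynomial time given $\alpha_1,\dots,\alpha_n$. Apply Lemma~\ref{lem:pc} to the function that samples them, swaps row $1$ with a uniform row $I$, and returns $\phi_I$ rescaled to $[0,1]$. This gives
\begin{equation}
\frac1n\sum_i\E\phi_i=\frac1n\sum_i\E[\phi_i\mid\ell_i=0]+o(1).
\label{eq:unmarked}
\end{equation}
Conditioning on $\ell_i=0$ makes row $i$ of $Y'$ pure noise and does not affect $U$, $V$, $Y$ or the other rows of $Y'$.

In both cases, we may also replace row $i$ of $S_U$ by pure noise. Its mean is $\sqrt{R/n}\,u_i$, so by \eqref{eq:shift} the expected loss changes by $o(1)$.

After these replacements, the estimate of $u_i$ has the form $f_i(y_i)$. The bounded function $f_i:\R^{d_1}\to\R^r$ is determined by the other rows of $Y,Y',S_U$, by the replacement noise, and by the coins of $A$. Hence $(f_i,V)$ is independent of $(u_i,g_i)$. A hinted estimator can evaluate $f_i$ at any point by running $A$ once. By \eqref{eq:lossupper} and \eqref{eq:unmarked},
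\begin{equation}
\E\|\clip u_I-f_I(Vu_I+g_I)\|^2\le\Tr\Sigma-\E\Tr Q+\epsilon+o(1).
\label{eq:lossf}
\end{equation}

\noindent\textbf{Step 3: Extracting an estimate of $V$.}
The third hinted estimator draws $I$, applies Lemma~\ref{lem:query} to $(f_I,\|f_I\|^2)$, and returns the resulting subspace $\tilde\cE$. The triple $(f_I,V,\tilde\cE)$ is independent of $(u_I,g_I)$.

For fixed $u_I$, the loss in \eqref{eq:lossf} is an affine function of $(f_I,\|f_I\|^2)$ with bounded coefficients. Moreover, $\|Vu_I\|$ is tight. Choosing the radius $R_0$ large and the tolerance in Lemma~\ref{lem:query} small, we get
\[
\E\|\clip u_I-f_I(P_{\tilde\cE}Vu_I+g_I)\|^2\le\Tr\Sigma-\E\Tr Q+2\epsilon+o(1).
\]
Condition on $(f_I,V,\tilde\cE)$. The left side then evaluates a fixed function on the observation $Hu_I+g_I$, where $H=P_{\tilde\cE}V$ and $H^\T H=M(\tilde\cE)$. No function estimates $u_I$ with mean squared error below $\Tr(\Sigma-\Psi_\mu(M(\tilde\cE)))$. Replacing $u_I$ by $\clip u_I$ lowers this bound by at most $2\epsilon\sqrt{\Tr\Sigma}$. Hence
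\[
\E\Tr Q\le\E\Tr\Psi_\mu(M(\tilde\cE))+\omega .
\]
Finally, $M(\tilde\cE)\preceq M+(M(\tilde\cE)-M)_+$. By \eqref{eq:dom}, and because $\Psi_\mu$ is bounded, continuous and order preserving,
\begin{equation}
\E\Tr Q\le\E\Tr\Psi_\mu(M)+\omega .
\label{eq:backward}
\end{equation}

\subsection{Iteration and conclusion of the proofs}
\label{sec:iterate}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
A symmetric matrix satisfies $\|X\|\le\Tr X+2[-X]_+$. Hence \eqref{eq:forward} and \eqref{eq:backward} give
\[
\E\|Q-\Psi_\mu(M)\|\le\omega .
\]
Column $j$ of $Y$ is $(U/\sqrt{d_1})\,\xi_j$ plus standard Gaussian noise. The same two arguments therefore apply with $(u_i,\mu,V,n)$ replaced by $(\xi_j,\nu,U/\sqrt{d_1},d_1)$, and with $(M,Q)$ replaced by $(nQ/d_1,M)$. The second block is independent of $\Xi$, so it is left unchanged, and Lemma~\ref{lem:pc} is not needed. We obtain $\E\|M-\Psi_\nu(Q/\gamma)\|\le\omega$, and thus
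\begin{equation}
\E\|M-\Gamma(M)\|\le w(\epsilon+\Delta)+o(1).
\label{eq:near}
\end{equation}

Let $A_0=B$ and $A_{t+1}=A_t^+$ for $t<T=\lceil\epsilon^{-2}\rceil$. Each $A_t$ is an estimator whose output contains that of $B$. For every $d$, the gains $\Delta_t$ telescope, and their sum is at most $\E\|u\|^2+\E\|\xi\|^2$. All but a fraction $O(\epsilon)$ of the indices $t<T$ therefore have $\Delta_t\le\epsilon$.

Let the final estimator run $A_t$ for a uniform $t<T$. By \eqref{eq:near}, its overlap satisfies
\[
\limsup_{d\to\infty}\E\|M-\Gamma(M)\|\le w(2\epsilon)+O(\epsilon).
\]
The map $\Gamma$ is bounded and continuous, so $\|M-\Gamma(M)\|$ is bounded away from zero outside any neighborhood of $\Fix$. Since $\epsilon$ is arbitrary, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} and Theorem~\ref{thm:pc}(i)]
Theorem~\ref{thm:fixed} follows from case (a) and the transfer in section~\ref{sec:prelude}.

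For Theorem~\ref{thm:pc}(i), fix $\epsilon$ and let $\delta<\epsilon$. By case (b), the overlap of a given estimator is dominated by a matrix within $\delta$ of $\Fix$, except with probability $\delta+o(1)$. Every fixed point is dominated by $M_+$. Letting $\delta\to0$ proves the bound in the product model, and section~\ref{sec:prelude} transfers it to \eqref{eq:refined}.

For $K=1$ we have $u\sim\N(0,\lambda)$, so
\[
\Psi(m)=\frac{\lambda^2m}{1+\lambda m},\qquad \Gamma(m)=\frac{\lambda^2m}{\gamma+\lambda(\lambda+\gamma)m}.
\]
The largest fixed point is \eqref{eq:pca}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
(i) For the SMM, $\eta(h,M)$ is a convex combination of the vectors $\langle c_k,h\rangle c_k/(1+c_k^\T Mc_k)$. Its weights tend to $\pi_k$ as $(h,M)\to0$. Taking $h=mu+\sqrt m\,g$ and using dominated convergence gives $\Psi(mI)=m\Sigma^2+o(m)$. By monotonicity,
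\[
\|\Gamma(M)\|_\op\le\big(\lambda_1(L)^2/\gamma+o(1)\big)\|M\|_\op\qquad(M\to0).
\]
So $0$ is isolated in $\Fix$. Now apply Theorem~\ref{thm:fixed} with a tolerance below $\min(c,p,\epsilon)$.

(ii) For small $\delta>0$, Theorem~\ref{thm:fixed} gives overlap at least $m_2-\delta$ with probability at least $p-2\delta$. The same estimator is available at aspect ratio $\gamma/(1+\epsilon)$, by discarding observations. The map $\Gamma'$ for that ratio is strictly larger than $\Gamma$ on $(0,\infty)$. For small $\delta$, it therefore has no fixed point in $[m_2-2\delta,m_3+\delta]$. Apply Theorem~\ref{thm:fixed} once more, with tolerance $\delta$.
\end{proof}

\section{Conclusion}

For an SMM with fixed parameters, state evolution constrains every polynomial-time algorithm: any attainable overlap can be raised until it is close to a fixed point. For the refined SMM with one shared component, this principle and the planted clique conjecture determine the whole accuracy curve. There, the eigenvalue criterion of \cite{source} is the exact limit of efficient recovery, although the data are informative below it. An experiment designed for such a mixture should therefore meet the eigenvalue criterion, whichever efficient method will analyze it.

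Two questions remain open. When several fixed points exist, we do not determine which one is attainable. In particular, we do not prove that a hard phase exists for an SMM with fixed parameters. Moreover, our reduction uses the unmarked observations and needs more than $\sqrt d$ subpopulations. We do not know whether these conditions can be removed.

\appendices

\section{Finding the relevant subspace}
\label{app:query}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
The construction below works for any subspace containing the one it selects. By rescaling and summing over coordinates, we may thus assume that $f$ is scalar and $|f|\le1$. Define the symmetric Hermite tensors $\mathcal H_q$ by
\[
e^{\langle x,g\rangle-\|x\|^2/2}=\sum_{q\ge0}\frac{\langle\mathcal H_q(g),x^{\otimes q}\rangle}{\sqrt{q!}},
\]
and put $C_q=\E f(g)\mathcal H_q(g)$. Then $\sum_q\|C_q\|^2\le1$ by Bessel's inequality, and
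\begin{equation}
\E_gf(x+g)=\sum_{q\ge0}\frac{\langle C_q,x^{\otimes q}\rangle}{\sqrt{q!}} .
\label{eq:hermite}
\end{equation}
Choose $q_0$ with $\sum_{q>q_0}R_0^{2q}/q!\le\epsilon^2/16$. For $\|x\|\le R_0$, the terms with $q>q_0$ then contribute at most $\epsilon/4$.

Fix $\delta\in(0,1)$. Every entry of $f\mathcal H_q$ has second moment at most one. Averaging over $\lceil q_0\delta^{-2}D^{q_0+1}\rceil$ Gaussian points gives symmetric tensors $\hat C_q$ with
\[
\sum_{1\le q\le q_0}\|\hat C_q-C_q\|^2\le\delta^2
\]
with probability at least $1-1/D$, by Markov's inequality.

View $\hat C_q$ as a $D\times D^{q-1}$ matrix. Let $\cE$ be spanned by the left singular vectors of $\hat C_1,\dots,\hat C_{q_0}$ with singular value at least $\delta$. On the event above, $\dim\cE\le4/\delta^2$. If this bound fails, return $\{0\}$.

Contracting any index of $\hat C_q$ with a vector $x'\perp\cE$ gives a tensor of norm at most $\delta\|x'\|$. Replacing $x$ by $P_\cE x$ one index at a time, we obtain
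\[
|\langle C_q,x^{\otimes q}-(P_\cE x)^{\otimes q}\rangle|\le(q+2)\delta R_0^q,\qquad 1\le q\le q_0 .
\]
For small $\delta$, these bounds sum to at most $\epsilon/2$. The claim follows from \eqref{eq:hermite}.
\end{proof}

\section{Reduction from planted clique}
\label{app:pc}

\begin{proof}[Proof of Lemma~\ref{lem:pc}]
Suppose that the conclusion fails. By symmetry among the markers, there is a $c>0$ such that
\[
\big|\E[f\mid\ell_1=1]-\E[f\mid\ell_1=0]\big|\ge c
\]
for infinitely many $d$. For these $d$, we find a clique in a graph on $N=\lceil d\log d\rceil$ vertices.

Fix $0<\tau<\min(a-1/2,\,1/2-b)$. Put $p=\lfloor N^{1/2-\tau}\rfloor/N$ and $T=\lceil\log^2d\rceil$. Then $\rho_1/p=d^{1/2+\tau-a+o(1)}$ is polynomially small. Set aside the following disjoint sets:
\begin{itemize}
\item $d_2-J$ column vertices;
\item $d$ test vertices;
\item $T$ groups of $\lceil2n\rho_1/p\rceil$ auxiliary vertices.
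\end{itemize}
These are $o(N)$ vertices in total. Drawing $k$ balls from a two-color urn of size $N$, with or without replacement, gives laws within $4k/N$ in total variation \cite{df}. At a cost $o(1)$, we may therefore assume that these vertices belong to the clique independently, each with probability $p$.

\noindent\textbf{Step 1: From edges to Gaussian vectors.}
Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density proportional to
\[
\varphi(t-1/\log N)\,\mathbf 1\{|t|\le\tfrac12\log N\}.
\]
For large $N$ we have $\varphi_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$. Consider each pair consisting of a column vertex and a test or auxiliary vertex. Draw from $\varphi_1$ if the pair is an edge, and from $2\varphi-\varphi_1$ otherwise, using rejection sampling.

A pair that is not inside the clique yields $\N(0,1)$. A pair inside the clique yields $\N(1/\log N,1)$. The total variation error is $e^{-\Omega(\log^2N)}$ per pair, so we may treat these laws as exact.

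Each test or auxiliary vertex now has a Gaussian vector indexed by the column vertices. Stack it with $T-1$ noise vectors, and apply a $T\times T$ orthogonal matrix with constant first column. Given the clique, each such vertex $x$ obtains $T$ independent vectors
\[
g^{x,t}\sim\N\big(\mathbf 1\{x\text{ is in the clique}\}\,\sigma w_1,\ I\big),\qquad \sigma^2=\frac{\kappa}{T\log^2N}.
\]
Here $\kappa$ is the number of column vertices in the clique, and $w_1$ is their normalized indicator. With high probability, $\sigma^2=d^{1/2-\tau+o(1)}$. Assume for now that $\kappa$ is known.

\noindent\textbf{Step 2: One trial.}
Trial $t$ for a test vertex $x$ draws $\alpha_1,\dots,\alpha_n$ and attaches row $1$ to $x$. Independently, each other row
\begin{itemize}
\item receives label $j$ with probability $\rho_1$, for each $j\in\{2,\dots,J\}$;
\item is attached to a new vertex of group $t$ with probability $\rho_1/p$;
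\item receives label $0$ with the remaining probability $\rho_0+\rho_1-\rho_1/p>0$.
\end{itemize}
The implicit label of an attached row is $1$ if its vertex is in the clique, and $0$ otherwise. The labels of rows $2,\dots,n$ are thus independent with law $(\rho_j)$.

Add $J$ coordinates, and take $w_2,\dots,w_J$ to be distinct coordinate vectors among them. Rows with an explicit label are sampled directly from the model. A row $i$ attached to a vertex $x'$ is set to
\[
s_ig^{x',t}+\sqrt{1-s_i^2}\,g,\qquad s_i=\alpha_i\sqrt{\beta_*}/\sigma,
\]
with fresh noise $g$, and is padded with $J$ noise coordinates. Its mean is $\alpha_i\sqrt{\beta_*}\,w_{\ell_i}$ and its covariance is the identity. Apply one uniformly random rotation of $\R^{d_2}$ to all rows, and evaluate $f$.

The trial returns $0$ if group $t$ is exhausted or some $|s_i|>1$. This has probability $o(1)$, since $b<1/2-\tau$. Up to this error, the input of $f$ has exactly the law of the model conditioned on $\ell_1=\mathbf 1\{x\text{ is in the clique}\}$.

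\noindent\textbf{Step 3: Finding a clique.}
Condition on the memberships of the column vertices and of $x$. The $T$ trials for $x$ are then independent. By Hoeffding's inequality and a union bound, with high probability every test vertex has its average score within $c/3$ of the corresponding conditional expectation of $f$.

Sorting the test vertices by score therefore places all clique members at one end. With high probability there are $(1+o(1))pd\gg\log N$ of them. Try every value $\kappa\le N$, and check whether the first or last $\lceil3\log_2N\rceil$ test vertices form a clique. This takes polynomial time and succeeds with probability $1-o(1)$ along an infinite sequence of $N$, which contradicts Conjecture~\ref{conj:pc}.
\end{proof}

\section{Attainable overlaps in the refined model}
\label{app:attain}

\begin{proof}[Proof of Theorem~\ref{thm:pc}(ii) and (iii)]
For $K=1$, the full $n\times d$ data matrix of \eqref{eq:refined} is
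\[
Y=S+Z,\qquad S=\sqrt\lambda\,\alpha v^\T+\sqrt{\beta_*}\,XW^\T .
\]
Here $\alpha\in\R^n$ collects the amplitudes, $W=(w_1,\dots,w_J)$, and $X_{ij}=\alpha_i\mathbf 1\{\ell_i=j\}$ for $1\le j\le J$. All estimates below hold with high probability, by standard Gaussian and binomial tail bounds \cite{vershynin}. The columns of $X$ have disjoint supports and squared norms $\Theta(n/J)$. Since $b<a$ and $\rho_0\to0$,
\begin{equation}
\|\sqrt{\beta_*}\,XW^\T\|_\op=o(\sqrt n),\qquad \|Y\|_\op=O(\sqrt n),\qquad \|\alpha-X\mathbf 1\|^2=o(n).
\label{eq:small}
\end{equation}

(ii) We may assume $\lambda>\sqrt\gamma$. Without markers, the leading sample eigenvalue is then separated from the others, and its eigenvector has limiting overlap $m_{\mathrm{PCA}}$ \cite{paul,bgn}. By \eqref{eq:small}, the markers change the sample covariance by $o(1)$ in operator norm. The Davis--Kahan theorem gives the claim.

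(iii) With an independent standard Gaussian matrix $Z'$, form $Y_\pm=(Y\pm Z')/\sqrt2=S/\sqrt2+Z_\pm$. The matrices $Z_+$ and $Z_-$ are independent and standard Gaussian.

\noindent\textbf{Step 1: Finding the subpopulations.}
Consider all $J$-dimensional subspaces $\cF\subseteq\R^n$ spanned by vectors with disjoint supports and entries in $n^{-1}\mathbb Z\cap[-n,n]$. There are $e^{O(n\log n)}$ of them. A union bound gives, simultaneously for all of them,
\[
\|P_\cF Z_+\|^2=Jd+O\big(n\sqrt{J\log n}\big),\qquad |\langle P_\cF S,Z_+\rangle|=O\big(n\sqrt{\beta_*\log n}\big).
\]
Both error terms are $o(n\beta_*)$, because $b>a/2$. Rounding the columns of $X$ gives one such subspace with $\|P_\cF^\perp S\|^2=O(n)$.

Let $\hat\cF$ maximize $\|P_\cF Y_+\|^2$, and let $P$ be its projection. Then $\|(I-P)S\|^2=o(n\beta_*)$. Since $SW=\sqrt{\beta_*}\,X$, this implies $\|(I-P)X\|^2=o(n)$.

Replace each row of $PX$ by its entry of largest modulus, breaking ties by index. On the support of a spanning vector of $\hat\cF$, the rows of $PX$ are one fixed row multiplied by the entries of that vector. The resulting vector therefore lies in $\hat\cF$. Each row of $X$ has at most one nonzero entry, so coordinate $i$ of this vector differs from $(X\mathbf 1)_i$ by at most three times the norm of row $i$ of $(I-P)X$. Together with \eqref{eq:small}, this gives $\|(I-P)\alpha\|^2=o(n)$.

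\noindent\textbf{Step 2: Finding the amplitudes.}
The projection $P$ is independent of $Z_-$ and has rank $J=o(n)$. Hence $\|PZ_-Z_-^\T P-dP\|_\op=O(\sqrt{Jd})$ and $\|PZ_-v\|=O(\sqrt J)$. With \eqref{eq:small}, we obtain
\[
PY_-Y_-^\T P=dP+\tfrac\lambda2P\alpha\alpha^\T P+o(n)
\]
in operator norm. Its leading unit eigenvector $\hat\alpha$ satisfies $\|\hat\alpha\mp\alpha/\sqrt n\|=o(1)$ for one of the two signs.

\noindent\textbf{Step 3: Regression.}
By \eqref{eq:small},
\[
\pm Y^\T\hat\alpha=\sqrt{\lambda n}\,v+Z^\T\alpha/\|\alpha\|+o(\sqrt n)
\]
in norm. The middle term is a standard Gaussian vector in $\R^d$, independent of $v$. The line spanned by $Y^\T\hat\alpha$ therefore has overlap $\lambda n/(\lambda n+d)+o(1)$, which tends to $\lambda/(\lambda+\gamma)$.
\end{proof}

\end{document}
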